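\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,enumitem,hyperref}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[1]{\langle#1\rangle}

\begin{document}

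\title{\textsc{Polynomial inequalities, strong convergence of projection
methods and the Douglas--Rachford algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For intersecting closed affine subspaces of a Hilbert space, the method of
cyclic projections and the Douglas--Rachford algorithm both converge strongly.
For general convex sets, both may converge only weakly.

We show that the two methods behave differently once finitely many
inequalities are allowed. Cyclic projections converge strongly for all
intersecting sets defined by finitely many convex polynomial inequalities, with
no regularity or symmetry assumption. This extends the theorems of von Neumann,
Halperin and Sakai. The same principle applies to proximal algorithms and to
piecewise affine operators. For the Douglas--Rachford algorithm, a single linear
inequality can destroy strong convergence, and this happens for a pair of
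subspaces exactly when their sum is not closed.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\[
\boxed{X\text{ is a real Hilbert space,}}
\]
whose inner product and norm are written $\ip{\cdot,\cdot}$ and $\norm{\cdot}$.
Given closed convex subsets $C_1,\dots,C_r$ of $X$, the convex feasibility
problem asks to
\begin{equation}\label{e:cfp}
\text{find } x\in C_1\cap\dots\cap C_r .
\end{equation}
The \emph{method of cyclic projections} iterates $P_{C_r}\cdots P_{C_1}$. When
$r=2$, the \emph{Douglas--Rachford algorithm} iterates
$T=\Id-P_{C_1}+P_{C_2}(2P_{C_1}-\Id)$ and monitors the \emph{shadow sequence}
$(P_{C_1}T^nx)_\nnn$. If \eqref{e:cfp} is solvable, then both methods find a
solution as a weak limit \cite{Bregman,LM,Svaiter}.

When the sets are affine, the convergence is strong. For projections this is due
to von Neumann \cite{vN} and Halperin \cite{Halperin}, and to Sakai \cite{Sakai}
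for quasi-periodic orders. For the Douglas--Rachford algorithm see
\cite{BBNPW}, and see Bauschke, Lukens and Moursi \cite{BLM} for the extension
to all maximally monotone affine relations. In general, strong convergence fails
for the proximal point algorithm (G\"uler \cite{Guler}), for alternating
projections (Hundal \cite{Hundal}), and for the Douglas--Rachford algorithm
(B\`ui and Combettes \cite{BuiC} for monotone operators; B\`ui, Luo and Wang
\cite{BLW} for normal cones). Further recent examples can be found in \cite{BT}
and its references.

Our starting point is the question of how far the strong convergence established
in \cite{BLM} reaches beyond the affine case. The classical sufficient conditions
are of two kinds. The first asks for regularity, such as an interior point,
compactness or an error bound \cite{BB}. The second asks for symmetry about a
solution, exactly or up to a factor \cite{BBR,BK,Bruck}. Neither kind settles
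even the case of two subspaces with nonclosed sum, one of which is cut by a
half-space. For sets defined by convex polynomials, Borwein, Li and Yao
\cite{BLY} obtained rates in Euclidean spaces, but these deteriorate as the
dimension grows.

We prove two main results.
\begin{itemize}
\item
\emph{Cyclic projections converge strongly whenever \eqref{e:cfp} is solvable
and each $C_i$ is defined by finitely many continuous convex polynomial
inequalities} (Corollary~\ref{c:proj}). This covers closed affine subspaces,
half-spaces, ellipsoids, paraboloids and all their finite intersections. The
proof gives an estimate whose constant depends neither on $X$ nor on the
coefficients of the polynomials.
\item
\emph{If $U$ and $V$ are closed linear subspaces and $U+V$ is not closed, then
there is a half-space $H$, with $0$ on its boundary, such that the
Douglas--Rachford algorithm for $V\cap H$ and $U$ fails to converge strongly}
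(Theorem~\ref{t:DR}). The converse holds as well. In particular, the iterates of
a firmly nonexpansive operator with just two linear pieces need not converge
strongly.
\end{itemize}
To the best of our knowledge, the first result is new already for subspaces cut
by finitely many half-spaces, and the second gives the first piecewise affine
counterexample.

Section~\ref{s:aux} contains the inequality for finite sequences on which the
positive results rest. In Section~\ref{s:type} we introduce a class of monotone
operators that is closed under sums and inverses. The general convergence theorem
(Theorem~\ref{t:main}) and its applications are in Section~\ref{s:iter}.
Section~\ref{s:DR} treats the Douglas--Rachford algorithm. The example in
Section~\ref{s:ex} shows that finite dimensionality of the nonlinearity cannot
replace our hypotheses.

For background and notation we rely on \cite{BC}. The symbols $P_C$, $N_C$ and
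$J_A=(\Id+A)^{-1}$ stand for the projector, the normal cone operator and the
resolvent, and $\Prox_f=J_{\partial f}$. A \emph{polyhedron} is a finite
intersection of closed half-spaces. A \emph{polynomial} on $X$ is a finite sum of
functions $x\mapsto M_k(x,\dots,x)$, where $M_k$ is a bounded $k$-linear form
and $k\in\NN$. The inner product of $a,b\in\RR^m$ is written $a\cdot b$; it is
$0$ when $m=0$.

\section{Auxiliary results}\label{s:aux}

An operator $T\colon X\to X$ is \emph{averaged} if, for some
$\gamma\in\left]0,1\right]$ and all $x,y\in X$,
\begin{equation}\label{e:av}
\norm{Tx-Ty}^2+\gamma\norm{(\Id-T)x-(\Id-T)y}^2\le\norm{x-y}^2 .
\end{equation}
In this case $\Id-T$ is monotone. The choice $\gamma=1$ gives the \emph{firmly
nonexpansive} operators, among which are resolvents of maximally monotone
operators and Douglas--Rachford operators.

\begin{fact}\label{f:weak}
Let $T$ be a finite composition of averaged operators such that
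$\Fix T\neq\varnothing$, and let $x\in X$. Then $(T^nx)_\nnn$ converges weakly
to a point in $\Fix T$.
\end{fact}
\begin{proof}
See \cite[Chapters~4 and~5]{BC}.
\end{proof}

\begin{fact}\label{f:angle}
Let $U$ and $Y$ be closed linear subspaces such that $U+Y$ is closed, and set
$L=P_UP_Y+P_{U^\perp}P_{Y^\perp}$. Then $\norm{L-P_{\Fix L}}<1$.
\end{fact}
\begin{proof}
This norm is the cosine of the Friedrichs angle; see \cite[Section~4]{BBNPW}.
\end{proof}

\begin{fact}\label{f:hoffman}
Let $Q$ be a polyhedral cone and let $E$ be a linear subspace of a Euclidean
space. Then there is $c\ge0$ such that $\dist(y,Q\cap E)\le c\dist(y,E)$ for
every $y\in Q$.
\end{fact}
\begin{proof}
This is a special case of Hoffman's error bound \cite{Hoffman}.
\end{proof}

The next lemma is our main tool. For $m=0$ it is a telescoping argument of the
kind used under symmetry assumptions (compare \cite{Bruck}). Its point is that
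the conclusion does not involve the size of the vectors $a_n$ and $b_t$.

\begin{lemma}\label{l:key}
Let $m\in\NN$ and $\kappa\ge1$. Then there is a constant $c_m=c_m(\kappa)\ge1$
with the following property. Let $x_0,\dots,x_N$ be in $X$ and set
$D(n,t)=\norm{x_n-x_t}^2$. Suppose that $a_n,b_t\in\RR^m_+$ and
$\ell_n\ge D(n,n+1)$ satisfy
\begin{equation}\label{e:key}
\kappa^{-1}a_n\cdot b_t-\ell_n\le D(n,t)-D(n+1,t)\le a_n\cdot b_t+\ell_n
\qquad(0\le n<t\le N).
\end{equation}
Then $D(0,N)\le c_m\sum_{n=0}^{N-1}\ell_n$.
\end{lemma}
\begin{proof}
Write $a(u,v)=\sum_{u\le n<v}a_n$ and $\ell(u,v)=\sum_{u\le n<v}\ell_n$, and
denote coordinates by superscripts. Summing \eqref{e:key} gives, for
$u\le v\le t$,
\begin{equation}\label{e:sum}
\kappa^{-1}a(u,v)\cdot b_t-\ell(u,v)\le D(u,t)-D(v,t)
\le a(u,v)\cdot b_t+\ell(u,v).
\end{equation}
Thus $c_0=1$ works. We let $m\ge1$, assume the result for $m-1$, and prove it with
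\[
c_m=64\,\Gamma^m,\qquad\text{where}\quad\Gamma=34m\kappa^2c_{m-1}.
\]
Set $\rho=\norm{x_0-x_N}$. We may assume that $\rho^2>64\,\ell(0,N)$.

\emph{Step 1: a colouring.}
Let $s$ be the least index such that $\norm{x_t-x_N}\le\rho/4$ for all $t\ge s$.
Then $s\ge1$, $\norm{x_{s-1}-x_N}>\rho/4$ and $\norm{x_{s-1}-x_s}<\rho/8$. Hence
\begin{equation}\label{e:tail}
\rho^2\le 64\,D(s,N).
\end{equation}
For $s\le t\le N$ we have $3\rho/4\le\norm{x_0-x_t}\le5\rho/4$ and
$\norm{x_s-x_t}\le\rho/2$. So $D(0,t)-D(s,t)$ lies between $5\rho^2/16$ and
$25\rho^2/16$, and \eqref{e:sum} yields
\[
\rho^2/4\le a(0,s)\cdot b_t\le2\kappa\rho^2\qquad(s\le t\le N).
\]
Give each $t\in\{s,\dots,N\}$ one \emph{colour} $i\in\{1,\dots,m\}$ such that
$a^i(0,s)b^i_t\ge\rho^2/(4m)$, and set $B^i=\max_{s\le t\le N}b^i_t$. Since
$a^i(0,s)B^i\le2\kappa\rho^2$, we obtain
\begin{equation}\label{e:colour}
B^i\le8m\kappa\,b^i_t\qquad\text{whenever $t$ has colour $i$.}
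\end{equation}

\emph{Step 2: induction on the number of colours.}
We claim that if $s\le u\le v\le N$ and at most $p$ colours occur strictly
between $u$ and $v$, then
\begin{equation}\label{e:claim}
D(u,v)\le\Gamma^p\ell(u,v).
\end{equation}
If no colour occurs, then $v\le u+1$ and this is clear. Otherwise, assume the
claim for $p-1$ and fix a colour $i$ that occurs. Let $t_1<\dots<t_k$ be all the
indices of that colour strictly between $u$ and $v$, and set $t_0=u$ and
$t_{k+1}=v$. Then
\begin{equation}\label{e:gaps}
D(t_j,t_{j+1})\le\Gamma^{p-1}\ell(t_j,t_{j+1})\qquad(0\le j\le k).
\end{equation}
Let $j<k$ and apply the left inequality of \eqref{e:sum} to the triple
$(t_j,t_{j+1},t_{j+1})$. All coordinates are nonnegative, so \eqref{e:gaps} gives
\[
a^i(t_j,t_{j+1})\,b^i_{t_{j+1}}\le2\kappa\Gamma^{p-1}\ell(t_j,t_{j+1}).
\]
Using \eqref{e:colour} and summing over $j<k$, we get
\[
a^i(u,t_k)B^i\le16m\kappa^2\Gamma^{p-1}\ell(u,t_k).
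\]
The points $x_u,\dots,x_{t_k}$ still satisfy \eqref{e:key} if we delete the $i$th
coordinate and replace $\ell_n$ by $\ell_n+a^i_nB^i$. The lemma for $m-1$
therefore yields
\[
D(u,t_k)\le17m\kappa^2c_{m-1}\Gamma^{p-1}\ell(u,t_k)
=\tfrac12\Gamma^p\ell(u,t_k).
\]
Now \eqref{e:claim} follows from $D(u,v)\le2D(u,t_k)+2D(t_k,v)$ and
\eqref{e:gaps} with $j=k$.

Finally, combine \eqref{e:tail} with \eqref{e:claim} for $(u,v,p)=(s,N,m)$.
\end{proof}

\section{Monotone operators of finite type}\label{s:type}

The following definition is modelled on the nonnegative factorization of the
slack matrix of a polytope \cite{Yannakakis}. We ask for such a factorization
only up to a constant factor and an error controlled by the diagonal.

\begin{definition}\label{d:type}
Let $A\colon X\rightrightarrows X$ be monotone and let $(\bar x,\bar u)\in\gra A$.
For $\xi=(x,u)$ and $\zeta=(y,w)$ in $\gra A$, set
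$[\xi,\zeta]=\ip{u-\bar u,y-\bar x}$; thus $[\xi,\xi]\ge0$. We say that $A$ is of
\emph{type $(m,\kappa)$ at} $(\bar x,\bar u)$, where $m\in\NN$ and $\kappa\ge1$,
if there are maps $a,b\colon\gra A\to\RR^m_+$ such that, for all
$\xi,\zeta\in\gra A$,
\begin{equation}\label{e:type}
\kappa^{-1}a(\xi)\cdot b(\zeta)-\kappa\big([\xi,\xi]+[\zeta,\zeta]\big)
\le-[\xi,\zeta]\le
a(\xi)\cdot b(\zeta)+\kappa\big([\xi,\xi]+[\zeta,\zeta]\big).
\end{equation}
If this holds for some $(m,\kappa)$, then $A$ is of \emph{finite type at}
$(\bar x,\bar u)$. The operator $A$ is of \emph{finite type} if it is of finite
type at every point of its graph.
\end{definition}

No continuity of $a$ and $b$ is required. The property persists if $m$ or
$\kappa$ is increased, and it is invariant under translations of the graph.

\begin{proposition}\label{p:calc}
Let $A$ and $B$ be of finite type on $X$, let $\lambda>0$, and let $L$ be a
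bounded linear operator from a real Hilbert space to $X$. Then the following
operators are of finite type:
\begin{enumerate}
\item\label{p:calc:i} $\lambda A$, $A^{-1}$ and $L^*AL$.
\item\label{p:calc:ii} $A+B$.
\item\label{p:calc:iii} $\Id-J_A$, provided that $A$ is maximally monotone.
\end{enumerate}
At corresponding points, the type is preserved in \ref{p:calc:i} and
\ref{p:calc:iii}. In \ref{p:calc:ii}, the types $(m_1,\kappa_1)$ and
$(m_2,\kappa_2)$ give the type $(m_1+m_2,\max\{\kappa_1,\kappa_2\})$.
\end{proposition}
\begin{proof}
\ref{p:calc:i}: For $\lambda A$, multiply $a$ by $\lambda$. Passing to $A^{-1}$
replaces $[\xi,\zeta]$ by $[\zeta,\xi]$, so it suffices to interchange $a$ and
$b$. Each point of $\gra(L^*AL)$ has the form $(x,L^*u)$ with $(Lx,u)\in\gra A$.
Fix one such $u$ for each point; the brackets of the two operators then agree.

\ref{p:calc:ii}: For each $(x,u)\in\gra(A+B)$, fix a decomposition $u=u_1+u_2$
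with $u_1\in Ax$ and $u_2\in Bx$. The bracket of $A+B$ is the sum of the brackets
of $A$ and $B$. Add the two instances of \eqref{e:type}.

\ref{p:calc:iii}: The operator $\Id$ is of type $(0,1)$ everywhere, and
$\Id-J_A=(\Id+A^{-1})^{-1}$.
\end{proof}

\begin{example}\label{ex:basic}
The following hold:
\begin{enumerate}
\item\label{ex:basic:i}
If $V$ is a closed affine subspace, then $N_V$ is of type $(0,1)$ everywhere.
\item\label{ex:basic:ii}
Every monotone operator on $\RR$ is of type $(2,1)$ everywhere.
\end{enumerate}
\end{example}
\begin{proof}
\ref{ex:basic:i}: The bracket vanishes identically.
\ref{ex:basic:ii}: Translate so that $(\bar x,\bar u)=(0,0)$. In terms of
positive and negative parts, $-uy=u_+y_-+u_-y_+-(uy)_+$. It remains to check that
$(uy)_+\le ux+wy$. Suppose that $u>0$ and $y>0$. If $y\le x$, then $uy\le ux$. If
$y>x$, then $w\ge u$ and so $uy\le wy$. The case $u<0$, $y<0$ is symmetric.
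\end{proof}

\begin{proposition}[\textbf{convex polynomials}]\label{p:poly}
For every $d\in\NN$ there is $\kappa_d\ge1$ such that the following hold for all
convex polynomials $f,f_1,\dots,f_m$ on $X$ of degree at most $d$:
\begin{enumerate}
\item\label{p:poly:i} $\nabla f$ is of type $(0,\kappa_d)$ everywhere.
\item\label{p:poly:ii}
If $C=\{x\in X\mid f_1(x)\le0,\dots,f_m(x)\le0\}$ is nonempty, then $N_C$ is of
type $(m,\kappa_d)$ everywhere.
\end{enumerate}
\end{proposition}
\begin{proof}
We may translate so that $\bar x=0$. Set
\[
\beta(x)=-f(0)-\ip{\nabla f(0),x},\qquad h=f+\beta,\qquad
h^\circ(x)=\ip{\nabla h(x),x}-h(x).
\]
By convexity, $h\ge0$ and $h^\circ\ge0$. For $y\in X$, the polynomial
$t\mapsto h(ty)$ has no constant or linear term, and on $[0,1]$ it takes values
in $[0,h(y)]$. All norms on the univariate polynomials of degree at most $d$ are
equivalent. Hence the absolute values of its coefficients sum to at most
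$c\,h(y)$, where $c\ge1$ depends only on $d$. Thus $h(ty)\le ct^2h(y)$ for
$\abs t\le1$. Convexity also gives $t\ip{\nabla h(x),y}\le h(ty)+h^\circ(x)$.
Taking $t=\pm1/(2c)$, we obtain
\begin{equation}\label{e:poly}
\abs{\ip{\nabla h(x),y}}\le\tfrac12h(y)+2c\,h^\circ(x)\qquad(x,y\in X).
\end{equation}
We show that $\kappa_d=2c+1$ works.

\ref{p:poly:i}: This follows from \eqref{e:poly}, because the bracket is
$\ip{\nabla h(x),y}$ and its diagonal is $h+h^\circ$.

\ref{p:poly:ii}: Suppose first that $C=\{f\le0\}$ and that $f$ takes a negative
value. Each $u\in N_Cx$ then has the form $u=\lambda\nabla f(x)$ with
$\lambda\ge0$ and $\lambda f(x)=0$. For $y\in C$ we have $\beta(y)\ge h(y)\ge0$;
in particular, $\beta(0)\ge0$. Moreover,
\[
\ip{u,y}=\lambda\big(\ip{\nabla h(x),y}-\beta(y)+\beta(0)\big)
\quad\text{and}\quad
\ip{u,x}=\lambda\big(h^\circ(x)+\beta(0)\big).
\]
By \eqref{e:poly},
\[
\tfrac12\lambda\beta(y)-2c\ip{u,x}\le-\ip{u,y}\le
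\tfrac32\lambda\beta(y)+2c\ip{u,x}.
\]
Let $\bar u\in N_C(0)$, and let $\xi=(x,u)$ and $\zeta=(y,w)$ be in $\gra N_C$.
Then $\ip{u,x}\le[\xi,\xi]$ and $0\le-\ip{\bar u,y}\le[\zeta,\zeta]$. Hence
\eqref{e:type} holds with $a(\xi)=3\lambda/2$, $b(\zeta)=\beta(y)$ and
$\kappa=2c+1\ge3$.

In the general case, let $V$ be the closed affine hull of $C$. Every point of the
affine hull of $C$ has the form $(1-t)x+ty$ with $x,y\in C$ and $t\in\RR$. So a
polynomial that vanishes on $C$ vanishes on $V$. Let $I$ be the set of those $i$
for which $f_i$ does not vanish identically on $C$. Then
$C=V\cap\bigcap_{i\in I}\{f_i\le0\}$. By averaging, we find a point of $C$ at
which every $f_i$ with $i\in I$ is negative. The sum rule therefore gives
$N_C=N_V+\sum_{i\in I}N_{\{f_i\le0\}}$. Now use
Example~\ref{ex:basic}\ref{ex:basic:i} and
Proposition~\ref{p:calc}\ref{p:calc:ii}.
\end{proof}

A bounded linear monotone operator $G$ is \emph{angle-bounded} if there is
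$\kappa\ge1$ such that
\[
\abs{\ip{Gx,y}}\le\kappa\ip{Gx,x}^{1/2}\ip{Gy,y}^{1/2}\qquad(x,y\in X).
\]
By Cauchy--Schwarz, this is so when $G$ is self-adjoint.

\begin{proposition}[\textbf{piecewise linear operators}]\label{p:pl}
Let $G\colon X\to X$ be monotone. Suppose that $X$ is the union of finitely many
polyhedral cones $Q_j$, and that $G$ agrees on $Q_j$ with an angle-bounded
operator $G_j$. Then $G$ is of finite type at $(0,0)$.
\end{proposition}
\begin{proof}
Let $Y$ be the finite-dimensional span of the normals that define the cones, and
set $Z=Y^\perp$. Then $Z\subseteq Q_j=Q_j+Z$. Hence the continuous seminorms
$p_j(x)=\ip{G_jx,x}^{1/2}$ all agree on $Z$. The formula $\pi_k(y)=\inf p_k(y+Z)$
defines a seminorm on $Y$, which is equivalent to the distance to its kernel. Let
$F_k$ be a finite set that generates the polyhedral cone
$\{y\in Q_k\cap Y\mid\pi_k(y)=0\}$.

For each $k$ and each $v\in F_k$, choose a sequence $(v^l)_{l\in\NN}$ in $v+Z$
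with $p_k(v^l)\to0$. Differences of its terms lie in $Z$, so it is a Cauchy
sequence for every $p_j$. By angle-boundedness,
\[
a_{k,v}(x)=-\lim_{l\to\infty}\ip{Gx,v^l}
\]
exists for every $x\in X$. For every $t>0$ we have $tv^l\in Q_k$, and thus
\[
0\le\ip{Gx-tG_kv^l,x-tv^l}\to\ip{Gx,x}+t\,a_{k,v}(x).
\]
Consequently $a_{k,v}(x)\ge0$.

Given $y\in X$, fix $k$ with $y\in Q_k$. Below, the implied constants do not
depend on $x$ and $y$. By Fact~\ref{f:hoffman},
\[
P_Yy=y_0+\sum_{v\in F_k}b_{k,v}(y)\,v,\qquad\text{where }
b_{k,v}(y)\ge0\text{ and }\norm{y_0}=O(p_k(y)).
\]
Set $b_{k',v}(y)=0$ for $k'\ne k$. The vectors
$z^l=y-y_0-\sum_{v\in F_k}b_{k,v}(y)v^l$ lie in $Z$. So, for every $j$,
$\limsup_lp_j(z^l)=\limsup_lp_k(z^l)=O(p_k(y))$. If $x\in Q_j$, then
\[
\abs{\ip{Gx,y}+a(x)\cdot b(y)}=\lim_{l\to\infty}\abs{\ip{G_jx,y_0+z^l}}
=O\big(p_j(x)p_k(y)\big).
\]
Since $2p_j(x)p_k(y)\le\ip{Gx,x}+\ip{Gy,y}$, this proves \eqref{e:type}.
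\end{proof}

\section{Iterating averaged operators}\label{s:iter}

We are ready for the general convergence theorem. For projections onto subspaces,
estimates of the form \eqref{e:main} appear in \cite{Sakai} and \cite{KKM}. The
idea of comparing with iterates at which the steps are small is taken from
Sakai's proof.

\begin{theorem}\label{t:main}
Let $T_1,\dots,T_r$ satisfy \eqref{e:av}, let $z\in\bigcap_i\Fix T_i$, and
suppose that each $\Id-T_i$ is of type $(m,\kappa)$ at $(z,0)$. Let $R\ge r$. For
every $n\in\NN$, let $S_n$ be a composition of at most $R$ factors from
$T_1,\dots,T_r$ in which every $T_i$ occurs. Let $x_0\in X$ and set
$x_{n+1}=S_nx_n$. Then the following hold:
\begin{enumerate}
\item\label{t:main:i}
There is a constant $c$, depending only on $(r,R,m,\kappa,\gamma)$, such that
\begin{equation}\label{e:main}
\norm{x_s-x_t}^2\le c\big(\norm{x_s-z}^2-\norm{x_t-z}^2\big)\qquad(s\le t).
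\end{equation}
\item\label{t:main:ii}
$(x_n)_\nnn$ converges strongly to a point in $\bigcap_i\Fix T_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $z=0$. Set $G_i=\Id-T_i$, $D(n,t)=\norm{x_n-x_t}^2$ and
$\delta_n=\norm{x_n}^2-\norm{x_{n+1}}^2$. The numbers $\delta_n$ are nonnegative
and summable.

\ref{t:main:i}: It suffices to treat $s=0$. Let $\mathcal S_n$ be the list of
pairs $(i,y)$ that records, for each factor $T_i$ of $S_n$, the point $y$ to
which it is applied in the evaluation of $S_nx_n$. We have
$2\ip{G_iy,y}=\norm y^2-\norm{T_iy}^2+\norm{G_iy}^2$. Together with \eqref{e:av}
and Cauchy--Schwarz, this gives
\begin{equation}\label{e:steps}
\sum_{(i,y)\in\mathcal S_n}\ip{G_iy,y}\le\frac{\delta_n}{\gamma}
\quad\text{and}\quad
\max_{(i,y)\in\mathcal S_n}\norm{y-x_n}\le
\sum_{(i,y)\in\mathcal S_n}\norm{G_iy}\le\sqrt{\frac{R\delta_n}{\gamma}}.
\end{equation}
For all $t$ and $i$, fix a pair $(i,y_{t,i})\in\mathcal S_t$. In the identity
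\[
D(n,t)-D(n+1,t)=\delta_n-2\sum_{(i,y)\in\mathcal S_n}\ip{G_iy,x_t},
\]
replace $x_t$ by $y_{t,i}$ in each summand. By \eqref{e:steps}, this changes the
right side by at most $R(\delta_n+\delta_t)/\gamma$. Next apply \eqref{e:type} to
each $\ip{G_iy,y_{t,i}}$. If $a^{(i)}$ and $b^{(i)}$ are the maps associated with
$G_i$, let $a_n,b_t\in\RR_+^{rm}$ have $i$th blocks
\[
2\sum_{y\colon(i,y)\in\mathcal S_n}a^{(i)}(y,G_iy)
\quad\text{and}\quad b^{(i)}(y_{t,i},G_iy_{t,i}),
\]
respectively. With $K=4\kappa R/\gamma$ we obtain, for \emph{all} $n,t\in\NN$,
\begin{equation}\label{e:kernel}
\kappa^{-1}a_n\cdot b_t-K(\delta_n+\delta_t)\le D(n,t)-D(n+1,t)
\le a_n\cdot b_t+K(\delta_n+\delta_t).
\end{equation}

To remove $\delta_t$, we pass to a subsequence. Set $n_0=0$, and let $n_{j+1}$ be
the least $n>n_j$ with $\delta_n\le\delta_{n_j}$. If $\delta_{n_j}>0$, such an
$n$ exists because $\delta_n\to0$. If $\delta_{n_j}=0$, it exists because
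$x_{n_j}$ is a common fixed point by \eqref{e:steps}. By construction,
\begin{equation}\label{e:record}
\delta_{n_k}\le\delta_n\qquad\text{whenever } n_j\le n<n_{j+1}\text{ and }k\ge j.
\end{equation}
Sum the left inequality of \eqref{e:kernel}, with second index $n_j$, over
$n_j\le n<t$. Dropping the nonnegative terms $a_n\cdot b_{n_j}$ and using
\eqref{e:record}, we get
\begin{equation}\label{e:jump}
D(n_j,t)\le2K\big(\norm{x_{n_j}}^2-\norm{x_t}^2\big)\qquad(n_j\le t\le n_{j+1}).
\end{equation}
Set $\ell_j=2K(\norm{x_{n_j}}^2-\norm{x_{n_{j+1}}}^2)$, so that
$\ell_j\ge D(n_j,n_{j+1})$. Now sum \eqref{e:kernel} over $n_j\le n<n_{j+1}$,
with $t=n_k$ and $k>j$. In view of \eqref{e:record}, the subsequence
$(x_{n_j})_{j\in\NN}$ satisfies \eqref{e:key} with the vectors
$\sum_{n_j\le n<n_{j+1}}a_n$ and $b_{n_k}$ and the numbers $\ell_j$.
Lemma~\ref{l:key} yields
\[
D(0,n_k)\le2Kc_{rm}\big(\norm{x_0}^2-\norm{x_{n_k}}^2\big)\qquad(k\in\NN).
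\]
For $n_k\le t\le n_{k+1}$ we have $D(0,t)\le2D(0,n_k)+2D(n_k,t)$. So
\eqref{e:jump} gives \eqref{e:main} with $c=4Kc_{rm}$.

\ref{t:main:ii}: The sequence $(\norm{x_n})_\nnn$ converges, so $(x_n)_\nnn$ is a
Cauchy sequence by \ref{t:main:i}. By \eqref{e:steps}, $y_{t,i}-x_t\to0$ and
$G_iy_{t,i}\to0$. Hence the limit is fixed by every $T_i$.
\end{proof}

For the cyclic order, a common fixed point is not needed.

\begin{corollary}\label{c:comp}
Let $T_1,\dots,T_r$ be averaged and let each $\Id-T_i$ be of finite type. Suppose
that $T=T_r\cdots T_1$ has a fixed point, and let $x\in X$. Then $(T^nx)_\nnn$
converges strongly to a point in $\Fix T$.
\end{corollary}
\begin{proof}
Let $z_0\in\Fix T$ and set $z_i=T_iz_{i-1}$, so that $z_r=z_0$. The operators
\begin{equation}\label{e:shift}
\widetilde T_i=T_i(\cdot+z_{i-1})-z_i
\end{equation}
are averaged and fix $0$, and the graph of $\Id-\widetilde T_i$ is a translate of
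the graph of $\Id-T_i$. Since
$T^nx=z_0+(\widetilde T_r\cdots\widetilde T_1)^n(x-z_0)$, Theorem~\ref{t:main}
applies.
\end{proof}

\begin{corollary}[\textbf{projection methods}]\label{c:proj}
Let each of the nonempty sets $C_1,\dots,C_r$ be defined by at most $m$
inequalities $f(x)\le0$, where the functions $f$ are convex polynomials of degree
at most $d$. Set $T=P_{C_r}\cdots P_{C_1}$ and $C=\bigcap_iC_i$, and let
$x\in X$. Then the following hold:
\begin{enumerate}
\item\label{c:proj:i}
Suppose that $C\ne\varnothing$. Let $(i_n)_\nnn$ be quasi-periodic, i.e., for
some $R$, any $R$ consecutive terms take all the values $1,\dots,r$. Then
$(P_{C_{i_n}}\cdots P_{C_{i_0}}x)_\nnn$ converges strongly to a point in $C$.
\item\label{c:proj:ii}
There is a constant $c$, depending only on $(r,m,d)$, such that
\[
\norm{x-T^nx}^2\le c\big(\norm{x-z}^2-\norm{T^nx-z}^2\big)
\qquad(z\in C,\ n\in\NN).
\]
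\item\label{c:proj:iii}
If $\Fix T\ne\varnothing$, then $(T^nx)_\nnn$ converges strongly, even when
$C=\varnothing$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Propositions~\ref{p:poly}\ref{p:poly:ii} and~\ref{p:calc}\ref{p:calc:iii},
each $\Id-P_{C_i}$ is of type $(m,\kappa_d)$ everywhere.
\ref{c:proj:i}: Apply Theorem~\ref{t:main} to blocks of $R$ consecutive
projections. The intermediate points have the same limit by \eqref{e:steps}.
\ref{c:proj:ii}: This is \eqref{e:main} with $R=r$ and $\gamma=1$.
\ref{c:proj:iii}: Apply Corollary~\ref{c:comp}.
\end{proof}

\begin{remark}
A closed affine subspace $V$ is defined by the single convex quadratic inequality
$\dist(x,V)^2\le0$. So Corollary~\ref{c:proj} contains the strong convergence
assertions of \cite{Halperin,vN,Sakai}. The finiteness of the number of
inequalities cannot be dropped, by Hundal's example \cite{Hundal}. Nor can the
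order of the projections be arbitrary, even for three subspaces \cite{KM}. The
corollary does not identify the limit, which need not be $P_Cx$ even for two
half-planes. It also does not cover convex sets, such as second-order cones,
whose polynomial description uses nonconvex polynomials.
\end{remark}

\begin{corollary}[\textbf{proximal algorithms}]\label{c:prox}
Let $C\neq\varnothing$ be defined by finitely many convex polynomial
inequalities, let $f$ be a convex polynomial, let $e_1,\dots,e_k\in X$, and let
$\varphi_1,\dots,\varphi_k\colon\RR\to\RR$ be convex. Denote the indicator
function of $C$ by $\iota_C$ and set
\[
g=\iota_C+f+\sum_{i=1}^k\varphi_i(\ip{e_i,\cdot}).
\]
Let $q$ be a convex polynomial of degree at most $2$, and let $\lambda>0$ satisfy
$\lambda\norm{\nabla^2q}<2$. If $q+g$ has a minimizer, then every sequence
generated by $x_{n+1}=\Prox_{\lambda g}(x_n-\lambda\nabla q(x_n))$ converges
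strongly to a minimizer. For $q=0$, this is the proximal point algorithm.
\end{corollary}
\begin{proof}
All summands of $g$ other than $\iota_C$ are continuous, so the sum and chain
rules apply. By Example~\ref{ex:basic}\ref{ex:basic:ii} and
Propositions~\ref{p:calc} and~\ref{p:poly}, the operators
$\Id-\Prox_{\lambda g}$ and $\lambda\nabla q$ are of finite type. The operator
$\Id-\lambda\nabla q$ is averaged, and the fixed points of the iteration are the
minimizers of $q+g$. Apply Corollary~\ref{c:comp}.
\end{proof}

An operator on $X$ is \emph{piecewise affine} if $X$ is the union of finitely
many polyhedra on each of which it agrees with a continuous affine operator.

\begin{corollary}[\textbf{piecewise affine operators}]\label{c:pa}
Let $T_1,\dots,T_r$ be averaged and piecewise affine. Suppose that $\Id-L$ is
angle-bounded for the linear part $L$ of each piece of each $T_i$. If
$T=T_r\cdots T_1$ has a fixed point, then $(T^nx)_\nnn$ converges strongly for
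every $x\in X$.
\end{corollary}
\begin{proof}
By Fact~\ref{f:weak}, $(T^nx)_\nnn$ converges weakly to some $z_0\in\Fix T$.
Using \eqref{e:shift}, we may assume that $z_0=0$ and that every $T_i$ fixes $0$.
The estimate \eqref{e:steps} uses only \eqref{e:av}, and it shows that the
intermediate points $T_i\cdots T_1T^nx$ converge weakly to $0$ as well.

Consider the finitely many linear inequalities that define the pieces. Let
$\Omega$ be a convex weak neighbourhood of $0$ on which those that are violated
at $0$ remain violated and those that are strict at $0$ remain strict. On
$\Omega$, the operator $T_i$ agrees with
$T_i'\colon y\mapsto\lim_{t\downarrow0}T_i(ty)/t$. The latter is averaged and is
linear on the tangent cone at $0$ of each piece containing $0$, with the same
linear part as that piece. These cones cover $X$. By Proposition~\ref{p:pl},
$\Id-T_i'$ is of finite type at $(0,0)$. Eventually all iterates and intermediate
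points lie in $\Omega$, so Theorem~\ref{t:main} applied to $T_1',\dots,T_r'$
gives the result.
\end{proof}

When the operators are affine, the conclusion holds without angle-boundedness
\cite[Section~3]{BLM}. The next section shows that this hypothesis cannot be
omitted once there are two pieces.

\section{The Douglas--Rachford algorithm with one inequality}\label{s:DR}

For this section,
\[
\boxed{U\text{ and }V\text{ are closed linear subspaces of }X.}
\]
Given $e\in V\smallsetminus\{0\}$, we set
\[
C=\{v\in V\mid\ip{e,v}\ge0\},\qquad W=V\cap\{e\}^\perp,\qquad
T=\Id-P_C+P_U(2P_C-\Id).
\]
Note that $0\in C\cap U$. Write $Q=P_{U^\perp}$. For a closed linear subspace
$Y$, the Douglas--Rachford operator of the pair $(Y,U)$ is
\[
L_Y=P_UP_Y+QP_{Y^\perp}=Q+(2P_U-\Id)P_Y .
\]
The point $P_Cx$ is $P_Vx$ or $P_Wx$ according to the sign of $\ip{e,x}$, and
$2P_U-\Id$ is an isometry. Hence
\begin{equation}\label{e:pieces}
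Tx=\begin{cases}L_Vx,&\text{if }\ip{e,x}\ge0;\\
L_Wx,&\text{if }\ip{e,x}\le0,\end{cases}
\qquad\text{and}\qquad
\norm{Tx-L_Vx}=\frac{\max\{0,-\ip{e,x}\}}{\norm e}.
\end{equation}

\begin{lemma}\label{l:rot}
Let $Y$ be a closed linear subspace, let $y\in Y$, let
$\theta\in\left]0,\pi/2\right[$ and let $\alpha\in\RR$. Set
\[
y'=\frac{(\sin^2\theta)\,y-Qy}{\sin\theta\cos\theta}
\quad\text{and}\quad
p_n=(\cos\theta)^n\big(\cos(\alpha+n\theta)\,y+\sin(\alpha+n\theta)\,y'\big).
\]
Then $\norm{L_Yp_n-p_{n+1}}\le\norm{P_Yy'}$ for every $n\in\NN$.
\end{lemma}
\begin{proof}
We have $L_Yy=y-Qy=\cos\theta\,(\cos\theta\,y+\sin\theta\,y')$ and
$Qy'=-\cot\theta\,Qy=\cos\theta\,(-\sin\theta\,y+\cos\theta\,y')$. Moreover,
$\norm{L_Yy'-Qy'}=\norm{P_Yy'}$. Now use the addition formulas.
\end{proof}

As in Hundal's example \cite{Hundal}, our orbit will follow a chain of quarter
circles. Here, however, no curved set guides it. The quarter turns are made
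alternately by the two linear operators $L_V$ and $L_W$. We locate the rotations
of $L_W$ with the classical secular equation for the compression of a
self-adjoint operator to a hyperplane (see \cite{Golub}).

\begin{theorem}\label{t:DR}
Suppose that $U+V$ is not closed, and let $\varepsilon\in\left]0,1/4\right]$.
Then there are $e\in V\smallsetminus\{0\}$, an orthonormal sequence
$(v_j)_{j\ge1}$ in $C$, and integers $n_1<n_2<\cdots$ such that
\begin{equation}\label{e:escape}
\norm{T^{n_j}v_1-v_j}\le\varepsilon\qquad(j\ge1).
\end{equation}
Consequently, if $\norm{x-v_1}\le1/4$, then neither $(T^nx)_\nnn$ nor
$(P_CT^nx)_\nnn$ converges strongly.
\end{theorem}
\begin{proof}
\emph{Step 1: the choice of $e$.}
The operator $M=P_VQ|_V$ is self-adjoint on $V$, and $\ip{Mv,v}=\norm{Qv}^2$.
Since $U+V=U\oplus Q(V)$, the range of $Q|_V$ is not closed. Hence $0$ is an
accumulation point of the spectrum of $M$.

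Let $\eta>0$ be small and set $\eta_j=2^{-j}\eta$. All constants implied by
$O(\cdot)$ in this proof are absolute. Choose positive points $s_j$ in the
spectrum of $M$ such that
\[
s_j\le\eta_j^2\quad\text{and}\quad s_{j+1}\le\eta_j^4s_j .
\]
Let $V_j$ be the spectral subspace of $M$ for the interval
$[(1-\eta_j)s_j,(1+\eta_j)s_j]$. These subspaces are nonzero and mutually
orthogonal. Pick unit vectors $v_j\in V_j$ and define
\[
\beta_1=1,\qquad\beta_{j+1}=\eta_j\beta_j,\qquad e=\sum_{j\ge1}\beta_jv_j,
\qquad u_j=-\frac{Qv_j}{\sqrt{s_j}} .
\]
Then $v_j\in C$ and $\norm{u_j}\le\sqrt2$. We fix $j$ in Steps 2--4.

\emph{Step 2: from $v_j$ to $u_j$.}
Apply Lemma~\ref{l:rot} with $Y=V$, $y=v_j$, $\sin^2\theta=s_j$ and $\alpha=0$.
Then $\theta=O(\eta_j)$, $y'=u_j+O(\eta_j)$ and
\[
\norm{P_Vy'}=\frac{\norm{s_jv_j-Mv_j}}{\sin\theta\cos\theta}\le\eta_j\tan\theta .
\]
Set $N=\lfloor\pi/(2\theta)\rfloor$. Because $e\in V$ and $\ip{e,v_j}>0$, we have
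$\ip{e,p_n}\ge-\norm e\,\eta_j\tan\theta$ for $n\le N$. So \eqref{e:pieces} and
the lemma give $\norm{Tp_n-p_{n+1}}\le2\eta_j\tan\theta$ for these $n$. As $T$ is
nonexpansive and $p_0=v_j$, it follows that
$\norm{T^Nv_j-p_N}\le2N\eta_j\tan\theta=O(\eta_j)$. Furthermore,
$N\theta=\pi/2+O(\theta)$ and $(\cos\theta)^N=1+O(\theta)$, whence
$p_N=y'+O(\theta)$. Altogether,
\begin{equation}\label{e:first}
T^Nv_j=u_j+O(\eta_j).
\end{equation}

\emph{Step 3: an eigenvector in $W$.}
For $\tau\in[1/2,2]$, set $\sigma=\tau\eta_j^2s_j$. On the closed sum of the
subspaces $V_i$, the operator $\sigma\Id-M$ has a bounded inverse that depends
continuously on $\tau$. Define
\[
w=\frac{\sigma}{\beta_{j+1}}(\sigma\Id-M)^{-1}e=w_<+w_=+w_>,
\]
where the three terms collect the components in the $V_i$ with $i<j$, $i=j$ and
$i>j$, respectively. We estimate them in turn.

On $\bigoplus_{i>j}V_i$ we have $\norm M\le2s_{j+1}=O(\eta_j^2\sigma)$. The
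component of $e/\beta_{j+1}$ in this subspace is $v_{j+1}+O(\eta_j)$. Thus
\[
w_>=v_{j+1}+O(\eta_j),\qquad\frac{Qw_>}{\sqrt\sigma}=O(\eta_j),\qquad
\frac{\ip{e,w_>}}{\beta_{j+1}}=1+O(\eta_j).
\]
On $V_j$ we have $\sigma\Id-M=-s_j(\Id+O(\eta_j))$. So
$w_==-\tau\eta_j(v_j+v)$ with $v\in V_j$ and $\norm v=O(\eta_j)$. Thus
\[
w_==O(\eta_j),\qquad\frac{Qw_=}{\sqrt\sigma}=\sqrt\tau\,u_j+O(\eta_j),\qquad
\frac{\ip{e,w_=}}{\beta_{j+1}}=-\tau+O(\eta_j).
\]
For $i<j$, set
\[
t_i=\frac{\beta_i}{\beta_{j+1}}\sqrt{\frac{\sigma}{s_i}}
=\sqrt\tau\,\frac{\beta_i}{\beta_j}\sqrt{\frac{s_j}{s_i}}
\le\sqrt2\,\eta_i\cdots\eta_{j-1}.
\]
The component $w_i$ of $w$ in $V_i$ has norm $O(t_i\sqrt{\sigma/s_i})$. Hence
$w_i=O(t_i)$, $Qw_i/\sqrt\sigma=O(t_i)$ and $\ip{e,w_i}/\beta_{j+1}=O(t_i^2)$.
Since $\sum_{i<j}t_i=O(\eta_j)$, all three quantities are $O(\eta_j)$ for $w_<$.

Adding up, we get $\ip{e,w}/\beta_{j+1}=1-\tau+O(\eta_j)$. If $\eta$ is small
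enough, the intermediate value theorem provides $\tau=1+O(\eta_j)$ such that
$\ip{e,w}=0$. For this $\tau$,
\begin{equation}\label{e:w}
w\in W,\qquad\sigma w-Mw=\frac{\sigma}{\beta_{j+1}}e,\qquad
w=v_{j+1}+O(\eta_j),\qquad\frac{Qw}{\sqrt\sigma}=u_j+O(\eta_j).
\end{equation}

\emph{Step 4: from $u_j$ to $v_{j+1}$.}
Apply Lemma~\ref{l:rot} again, now with $Y=W$, $y=w$, $\sin^2\theta=\sigma$ and
$\alpha=-\pi/2$. Then
\[
p_n=(\cos\theta)^n\big(\sin(n\theta)\,w-\cos(n\theta)\,y'\big).
\]
By \eqref{e:w}, $P_Vy'$ is a positive multiple of $e$. So $P_Wy'=0$ and
$\ip{e,y'}>0$. Set $N'=\lfloor\pi/(2\theta)\rfloor$. For $n\le N'$ we have
$\ip{e,p_n}\le0$, and therefore $Tp_n=L_Wp_n=p_{n+1}$. Also by \eqref{e:w},
$p_0=-y'=u_j+O(\eta_j)$ and $p_{N'}=w+O(\theta)=v_{j+1}+O(\eta_j)$. By
nonexpansiveness,
\begin{equation}\label{e:second}
T^{N'}u_j=v_{j+1}+O(\eta_j).
\end{equation}

\emph{Step 5: conclusion.}
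By \eqref{e:first} and \eqref{e:second}, for every $j$ there is $k_j\ge1$ with
$\norm{T^{k_j}v_j-v_{j+1}}=O(\eta_j)$. Set $n_j=\sum_{i<j}k_i$. By
nonexpansiveness, $\norm{T^{n_j}v_1-v_j}=O(\sum_i\eta_i)=O(\eta)$. This is
\eqref{e:escape} when $\eta$ is small. If $\norm{x-v_1}\le1/4$, then both
$T^{n_j}x$ and $P_CT^{n_j}x$ lie within $1/2$ of $v_j=P_Cv_j$. Since
$\norm{v_j-v_{j+1}}=\sqrt2$, neither sequence is a Cauchy sequence.
\end{proof}

\begin{corollary}\label{c:DR}
The following are equivalent:
\begin{enumerate}
\item\label{c:DR:i} $U+V$ is closed.
\item\label{c:DR:ii}
For all $e\in V\smallsetminus\{0\}$ and $x\in X$, $(T^nx)_\nnn$ converges
linearly.
\item\label{c:DR:iii}
For all $e\in V\smallsetminus\{0\}$ and $x\in X$, $(P_CT^nx)_\nnn$ converges
strongly.
\end{enumerate}
\end{corollary}
\begin{proof}
``\ref{c:DR:i}$\Rightarrow$\ref{c:DR:ii}'':
The operator $Q|_V$ has closed range and $W$ is a closed hyperplane of $V$. So
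$Q(W)$ is closed, and so is $U+W$. Let $x\in X$. Set $Y=V$ and
$H=\{\ip{e,\cdot}\ge0\}$ if $\ip{e,x}\ge0$, and set $Y=W$ and
$H=\{\ip{e,\cdot}\le0\}$ otherwise. Write $F=\Fix L_Y$. By \eqref{e:pieces},
$Tx=L_Yx$ and $F\cap H\subseteq\Fix T$. Moreover,
\[
\norm{x-Tx}\ge\big(1-\norm{L_Y-P_F}\big)\dist(x,F).
\]
If $P_Fe=0$, then $F\subseteq H$. Otherwise, since $x\in H$, moving $P_Fx$ along
$P_Fe$ shows that
\[
\dist(x,F\cap H)\le\big(1+\norm e/\norm{P_Fe}\big)\dist(x,F).
\]
By Fact~\ref{f:angle}, there is thus $\mu\in\left]0,1\right[$, independent of
$x$, such that $\norm{x-Tx}\ge\mu\dist(x,\Fix T)$. Firm nonexpansiveness gives
\[
\dist(Tx,\Fix T)^2+\norm{x-Tx}^2\le\dist(x,\Fix T)^2.
\]
Hence $\norm{T^nx-T^{n+1}x}\le(1-\mu^2)^{n/2}\dist(x,\Fix T)$ for every $n$, and
\ref{c:DR:ii} follows.
``\ref{c:DR:ii}$\Rightarrow$\ref{c:DR:iii}'': $P_C$ is continuous.
``\ref{c:DR:iii}$\Rightarrow$\ref{c:DR:i}'': This is Theorem~\ref{t:DR}.
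\end{proof}

\begin{remark}
Consider the sets $C$ and $U$ of Theorem~\ref{t:DR}.
\begin{enumerate}
\item
By Corollary~\ref{c:proj}, alternating projections onto these same two sets
converge strongly from every starting point.
\item
The order of the sets is immaterial. The Douglas--Rachford operator of $(U,C)$ is
$(2P_U-\Id)T(2P_U-\Id)$. Its shadow sequence, started at $(2P_U-\Id)v_1$, is
$(P_UT^nv_1)_\nnn$. This does not converge strongly, by \eqref{e:escape} and
because $Qv_j\to0$.
\item
The two pieces $L_V$ and $L_W$ of $T$ differ by an operator of rank one, and the
iterates of each converge strongly \cite{BBNPW}. So the strong convergence
theorem of \cite[Section~5]{BLM} does not extend from affine to piecewise affine
resolvents.
\end{enumerate}
\end{remark}

\section{An example with a two-dimensional nonlinearity}\label{s:ex}

Corollary~\ref{c:prox} allows a convex quadratic function plus finitely many
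arbitrary convex functions of \emph{one} linear functional each. We now show that
a single convex function of \emph{two} linear functionals is too much. The
construction adapts the scheme of successive slow rotations in
\cite{Baillon,Guler,Hundal}.

\begin{example}\label{ex:two}
Suppose that $X=\ell^2$. Then there are a continuous convex quadratic form $q$, a
two-dimensional subspace $\Pi$, and a convex function $\varphi\colon\Pi\to\RR$
with Lipschitz continuous gradient such that $0$ minimizes
$F=q+\varphi\circ P_\Pi$ and, for some $x\in X$, $(\Prox_F^nx)_\nnn$ does not
converge strongly.
\end{example}
\begin{proof}
\emph{Step 1: a spiral.}
Let $(e_k)_{k\ge1}$ be the standard basis, let $E_k$ be the closed span of
$\{e_i\mid i\ge k\}$, and set $\delta_k=2^{-k-1}\pi$. Choose a decreasing
sequence $(\eta_k)_{k\ge1}$ in $\left]0,1/2\right[$ such that $\eta_k$ is smaller
than the cosine of the angle between $(1,0)$ and
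$(\cos\delta_k-\cos^2\delta_k,-\sin\delta_k)$. Iterating the relation
\[
f_k=\sqrt{1-\eta_k^2}\;e_k-\eta_kf_{k+2}
\]
defines unit vectors $f_k$ in the closed span of $e_k,e_{k+2},\dots$. Set
$\Pi_k=\operatorname{span}\{f_k,f_{k+1}\}$ and $\Pi=\Pi_1$. Then
$f_k\perp f_{k+1}$ and $P_{E_k}\Pi=\Pi_k$. Moreover,
\begin{equation}\label{e:planes}
P_{\Pi_k}f_{k+2}=-\eta_kf_k
\quad\text{and}\quad
\norm{P_{\Pi_k}y}\le\eta_k\norm y\quad(y\in E_{k+2}).
\end{equation}
Starting from $p_0=f_1$, define points $p_1,p_2,\dots$ in stages. Stage $k$ takes
place in $\Pi_k$ and leads from the ray through $f_k$ to the ray through
$f_{k+1}$ in $2^k$ steps. Each step rotates by $\delta_k$ and multiplies the norm
by $\cos^2\delta_k$. Since $\sum_k2^k\delta_k^2<\infty$, we have
$\rho=\inf_j\norm{p_j}>0$.

Suppose that the step from $p_{j-1}$ to $p_j$ belongs to stage $k$, and set
$g_j=p_{j-1}-p_j$. In the orthonormal basis of $\Pi_k$ given by the direction of
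$p_j$ and the direction of rotation, $g_j$ has coordinates
$\norm{p_{j-1}}(\cos\delta_k-\cos^2\delta_k,-\sin\delta_k)$. In particular,
$\norm{g_j}\le1$. We claim that
\begin{equation}\label{e:nested}
\ip{g_j,p_j}>0\quad\text{and}\quad\ip{g_j,p_l}<\ip{g_j,p_j}\quad(l>j).
\end{equation}
The first inequality is clear. If $p_l$ belongs to stage $k$ or $k+1$, then by
\eqref{e:planes} the vector $P_{\Pi_k}p_l$ is shorter than $p_j$ and lies ahead of
it by an angle in $[0,\pi]$; this gives the second inequality. For later stages,
it follows from \eqref{e:planes} and the choice of $\eta_k$.

\emph{Step 2: the function.}
For each $j$, pick $\nu_j\in\Pi$ with $P_{E_k}\nu_j=g_j$, where $k$ is the stage
of $j$. Set
\[
F(x)=\tfrac12\sum_{k\ge1}\theta_k\ip{e_k,x}^2
+\tfrac12\sum_{j\ge1}\omega_j\max\{0,\ip{\nu_j,x-p_j}\}^2 .
\]
The positive weights will be chosen successively in this order: the $\omega_j$ of
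stage $1$, then $\theta_1$, then the $\omega_j$ of stage $2$, then $\theta_2$, and
so on. We keep $\sum_k\theta_k+\sum_j\omega_j\norm{\nu_j}^2$ finite. By
\eqref{e:nested}, every term vanishes at $0$, so $F$ has the stated form. Let
$F_j$ be the sum of the terms up to the one with weight $\omega_j$, and set
$\varepsilon_j=2^{-j}\rho/8$.

Let $j$ belong to stage $k$, and suppose that the weights preceding $\omega_j$ are
fixed. Let $w\in E_k^\perp$ solve $\sum_{i<k}\theta_i\ip{e_i,w}e_i=\nu_j-g_j$. Set
\[
h=\omega_j\norm{g_j}^2\quad\text{and}\quad x(t)=p_j+t(g_j-hw).
\]
By \eqref{e:nested}, $\ip{\nu_i,p_j+tg_j-p_i}<0$ for all $i<j$ and
$t\in[0,1-\varepsilon_j]$. So, for small $h$, the terms with weights $\omega_i$,
$i<j$, vanish near $x(t)$ for these $t$. As $h\downarrow0$ we therefore have,
uniformly in such $t$,
\begin{align*}
\nabla F_j(x(t))&=-th(\nu_j-g_j)+th\,\nu_j+O(h^2)\\
&=x\big((1+h)t\big)-x(t)+O(h^2).
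\end{align*}
Hence $\Prox_{F_j}x((1+h)t)=x(t)+O(h^2)$. It takes $O(1/h)$ such steps to pass
from $t=1-\varepsilon_j$ to some $t\le\varepsilon_j$, and by nonexpansiveness the
errors add up to $O(h)$. For $\omega_j$ small enough, there is thus $N_j\ge1$ with
\[
\norm{\Prox_{F_j}^{N_j}p_{j-1}-p_j}\le3\varepsilon_j .
\]
We require all later weights to be so small that
$\norm{\nabla(F-F_j)}\le\varepsilon_j/N_j$ on the unit ball. This imposes only
finitely many upper bounds on each weight. The unit ball is invariant under
$\Prox_F$ and $\Prox_{F_j}$, and on it these operators differ by at most
$\varepsilon_j/N_j$. So $\norm{\Prox_F^{N_j}p_{j-1}-p_j}\le4\varepsilon_j$.

Consequently, the orbit of $p_0$ under $\Prox_F$ passes successively within
$\sum_j4\varepsilon_j=\rho/2$ of every $p_j$. The two endpoints of each stage are
orthogonal and have norm at least $\rho$. Hence the orbit is not a Cauchy
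sequence.
\end{proof}

\end{document}
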